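# A Quadratically Convergent Algorithm for Degenerate Semi-Infinite Optimization Problems with Finite Contact

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider problems with constraints $\phi(x,\omega)\le 0$ for all $\omega$ in a compact interval. We present an implementable, stabilized algorithm that converges quadratically whenever its iterates accumulate at a solution with quadratic growth and *finite contact*. For data of class $C^{\kappa+1}$, $\kappa\ge2$, finite contact means that each constraint either vanishes identically in $\omega$ or has only zeros of finite multiplicity at most $\kappa$. Nondegenerate maximizers, linear independence and strict complementarity are not needed. Finite contact cannot be omitted: on convex $C^3$ problems with quadratic growth, no deterministic method that examines one $x$ per iteration can guarantee an order above $3/2$. For analytic data, with $\omega$ in a box of any dimension, a theoretical variant using higher derivatives converges quadratically whenever its iterates accumulate at a feasible Fritz John point.

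**Keywords:** semi-infinite programming, degeneracy, quadratic convergence, global convergence, lower bounds.

## 1. Introduction.

Fast methods for semi-infinite optimization usually replace the inequalities $\phi(x,\omega)\le0$, $\omega\in\Omega$, by one inequality for each local maximizer of $\phi(x,\cdot)$. Polak and Tits [1] built a stabilized recursive quadratic programming algorithm on this reduction. Their main results (Theorems 4.2 and 5.2) assert R-quadratic convergence when the maximizers are finite in number and nondegenerate, the active gradients are linearly independent, the multipliers are positive, and a second order sufficient condition holds. Their implementable version scans a mesh whose size grows as the reciprocal of the step length.

The reduction also underlies [2,3] and the quadratically convergent discretization method of Seidel and Küfer [4]. Semismooth Newton methods [5] require a regular finite Kuhn-Tucker system. Stein and Tezel [6] removed strict complementarity from that approach, but kept a second order condition at each maximizer. Without the reduction, we know of a quadratic rate only under stronger conditions such as first order growth [7]. For strongly convex minimax problems, the known order is $3/2$, due to Polak, Mayne and Higgins [8]; see also [9]. Degenerate problems with finitely many constraints are treated in [10,11] under second order sufficiency, and in [12] under quadratic growth and the Mangasarian-Fromovitz condition.

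We prove three results.

1. Quadratic growth and finite contact suffice for quadratic convergence (Theorem 5.1). Maximizers may be degenerate, and the whole interval may be active. Only two derivatives in $x$ are used, and the number of evaluations needed for accuracy $\varepsilon$ is $O(\log\log(1/\varepsilon))$ as $\varepsilon\to0$. The case $\kappa=2$ already contains the problem class of [1].
2. For analytic data on a box, quadratic convergence at a feasible Fritz John point requires no regularity or growth condition (Theorem 6.1). The algorithm in this case uses higher derivatives and an enumeration, and is not meant to be practical.
3. If only the nondegeneracy of the maximizers is deleted from the hypotheses of [1], deterministic methods that examine one $x$ per iteration cannot guarantee an order above $3/2$ (Theorem 7.1). Hence the order in [8] is optimal among such methods.

Several of our tools are borrowed. Appending rank conditions to a singular system is known as deflation [13], and we use the form found in [14,15]. Passing to an equality constrained problem by estimating active sets and ranks follows [10,11]. Equations on $\omega$-derivatives appear in the optimality conditions of [16]. The stabilization follows [1,17], and the first order method is a standard one [18].

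## 2. Problem Definition and Preliminaries.

Let $\Omega=[0,1]$ and $\underline p=\{1,\dots,p\}$. The problem is

$$\min\{f(x)\mid \phi^j(x,\omega)\le0\quad\forall\,\omega\in\Omega,\ j\in\underline p\},\qquad x\in\mathbb R^n. \tag{2.1}$$

An ordinary constraint is a $\phi^j$ that does not depend on $\omega$. We write $\partial=\partial/\partial\omega$, $\psi(x)=\max_{j,\omega}\phi^j(x,\omega)$ and $a_+=\max(a,0)$. The letters $c,C$ denote positive constants that may change from line to line.

An *evaluation* is the computation of $f$, of one $\phi^j$, or of one of their partial derivatives, at one point. Arithmetic is exact. Convergence $z_\ell\to\bar z$ is *Q-quadratic* if $\|z_{\ell+1}-\bar z\|\le C\|z_\ell-\bar z\|^2$ for all large $\ell$.

**Assumption 2.1.** The functions $f$ and $\phi^j$ are of class $C^{\kappa+1}$ for a given $\kappa\in\{2,3,\dots,\infty\}$. □

This assumption is in force throughout.

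**Definition 2.1.** A feasible point $x^*$ is a *second order solution* if, for some $c>0$ and all $x$ near $x^*$,

$$\max\{f(x)-f(x^*),\ \psi(x)\}\ge c\|x-x^*\|^2. \tag{2.2}$$

A feasible point $x^*$ has *finite contact* if, for each $j$, either $\phi^j(x^*,\cdot)\equiv0$ on $\Omega$, or every zero of $\phi^j(x^*,\cdot)$ in $\Omega$ has a finite multiplicity not exceeding $\kappa$. □

By quadratic growth we always mean (2.2). Under the Mangasarian-Fromovitz condition, the distance to the feasible set is locally $O(\psi(x)_+)$, and (2.2) is then equivalent to quadratic growth of $f$ on the feasible set. Zeros of finite multiplicity are isolated, so there are finitely many of them. Finite contact holds automatically, with $\kappa=\infty$, for smooth data that are analytic in $\omega$.

Assumption 3.1 of [1] makes interior zeros double and endpoint zeros simple. Definition 3.1 of [1] contains the classical second order sufficient condition for the finite problem in which $\omega$ is frozen at the active points, and that condition implies (2.2). The solutions treated in [1] therefore have both properties in Definition 2.1, with $\kappa=2$.

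Two examples show how much more is allowed. In each, the origin has both properties.

- Minimize $x_2$ subject to $x_1s^3-s^6-x_2\le0$, where $s=2\omega-1$. Near the origin $\psi=x_1^2/4-x_2$, and the active zero has multiplicity six.
- Minimize $x_3$ subject to $x_1\cos2\pi\omega+x_2^2\sin2\pi\omega-x_3\le0$. Here $\psi=(x_1^2+x_2^4)^{1/2}-x_3$, and every $\omega$ is active.

Let $\Omega_q$ consist of the first $q+1$ terms of the sequence $0,1,\frac12,\frac14,\frac34,\frac18,\frac38,\dots$. These meshes are nested, and every point of $\Omega$ lies within $1/q$ of $\Omega_q$. Define $\psi_q$ as $\psi$, with $\Omega_q$ in place of $\Omega$, and set

$$M_q(x,h)=\max\Big\{f'(x)h,\ \max_{j\in\underline p,\ \omega\in\Omega_q}\big[\phi^j(x,\omega)+\phi^j_x(x,\omega)h\big]\Big\}-\psi_q(x)_+,$$

$$\theta_q(x)=\min_h\{M_q(x,h)+\tfrac12\|h\|^2\}.$$

This is a finite convex quadratic program; its solution is denoted by $h_q(x)$. Using $\Omega$ itself gives a function $\theta$. Both $\theta$ and $\theta_q$ are nonpositive. We call $x$ *stationary* if $\theta(x)=0$, and define the set of desirable points by

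$$\Delta=\{x\mid\psi(x)\le0,\ \theta(x)=0\}.$$

By duality, a feasible $x$ lies in $\Delta$ exactly when $0$ is a convex combination of $\nabla f(x)$ and active constraint gradients. This is the Fritz John condition. Infeasible stationary points are stationary points of $\psi$.

**Lemma 2.1.** For each bounded set there are $C>0$ and $c\in(0,1]$ such that, for $x,x'$ in the set and $q\ge1$,

$$0\le\psi(x)-\psi_q(x)\le C/q^2,\qquad|\theta_q(x)-\theta(x')|\le C(\|x-x'\|+1/q), \tag{2.3}$$

and, for $h=h_q(x)$ and $0<t\le c$,

$$\max\{f(x+th)-f(x),\ \psi_q(x+th)\}\le\psi_q(x)_++t\theta_q(x). \tag{2.4}$$

Moreover, every local solution of (2.1), and hence every second order solution, lies in $\Delta$.

**Proof.** A maximizer of $\phi^j(x,\cdot)$ is either an endpoint, and so a mesh point, or a zero of $\partial\phi^j(x,\cdot)$. This gives the first estimate. The minimizers defining $\theta_q$ and $\theta$ satisfy $\frac12\|h\|^2+f'(x)h\le\psi(x)_+$, so they are uniformly bounded. For bounded $h$, the objectives defining $\theta_q(x)$ and $\theta(x')$ differ by at most $C(\|x-x'\|+1/q)$. This gives the second estimate.

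Since $M_q(x,\cdot)$ is convex and $M_q(x,0)\le0$, we have $M_q(x,th)\le t\theta_q(x)-\frac t2\|h\|^2$ for $0<t\le1$. The linearization error is at most $Ct^2\|h\|^2$, and (2.4) follows. The same argument applies with $\Omega$ in place of $\Omega_q$. It shows that a feasible point with $\theta<0$ is not a local solution. □

## 3. A Conceptual Local Algorithm.

We shall characterize $x^*$ as a regular zero of an overdetermined finite system. The system is specified by a *pattern*, which has three parts.

The first part is a finite list of *nodes*. Node $i$ has a constraint index $j_i$, an order $k_i\le\kappa$ and a position $\omega_i\in\Omega$, which is either fixed or free. Let $z$ consist of $x$ and the free positions, regard $f$ as a function of $z$, and set

$$H(z)=\big(\partial^r\phi^{j_i}(x,\omega_i)\big)_{i,\ 0\le r<k_i},\qquad\Phi(z)=\big(\phi^{j_i}(x,\omega_i)\big)_i .$$

The second part is the choice of a square, possibly empty, submatrix $A(z)$ of $\Phi'(z)$. Order the variables so that the rows containing it read $[A(z)\ \ B(z)]$, and put

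$$N(z)=\begin{bmatrix}-A(z)^{-1}B(z)\\ I\end{bmatrix}.$$

The third part is a choice between $G=\Phi$ and $G=(f,\Phi)$. Listing matrix entries as a vector, we define

$$E(z)=\big(H(z),\ G'(z)N(z)\big). \tag{3.1}$$

**Algorithm 3.1.**

*Data.* A system $E$ and a point $z_0$.

*Step 0.* Set $\ell=0$.

*Step 1.* Compute $v_\ell=-E'(z_\ell)^\dagger E(z_\ell)$, the least norm minimizer of $\|E(z_\ell)+E'(z_\ell)v\|^2$.

*Step 2.* Set $z_{\ell+1}=z_\ell+v_\ell$, increase $\ell$ by one and return to Step 1. □

We write $x_\ell$ for the $x$-part of $z_\ell$. Now let $x^*$ have finite contact. Let $V^j$ be the finite dimensional space of functions of $\omega$ spanned by the first and second order partial $x$-derivatives of $\phi^j$ at $x^*$.

**Definition 3.1.** A pattern is *exact* at $x^*$ if the following hold.

(i) If $\phi^j(x^*,\cdot)\not\equiv0$, constraint $j$ has one node for each zero, with order equal to the multiplicity. The node is fixed at the zero if the zero is an endpoint, and is free otherwise. We let $z^*$ consist of $x^*$ and the interior zeros.

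(ii) If $\phi^j(x^*,\cdot)\equiv0$, the nodes of constraint $j$ are fixed and of order one, and no nonzero member of $V^j$ vanishes at all of them.

(iii) $A(z^*)$ is nonsingular, and its size is the rank of $\Phi'(z^*)$.

(iv) $G$ includes $f$ if and only if $f'(z^*)$ vanishes on $\ker\Phi'(z^*)$. □

**Lemma 3.1.** Let $x^*$ be a second order solution with finite contact, and let the pattern be exact. Then $E$ is $C^2$ near $z^*$, $E(z^*)=0$, and $E'(z^*)$ is injective.

**Proof.** The system involves derivatives of order at most $\kappa-1$, so it is $C^2$. By (iii), the columns of $N(z^*)$ span $\ker\Phi'(z^*)$. Together with (i), (ii) and (iv), this gives $E(z^*)=0$.

Suppose that $E'(z^*)u=0$. We construct a curve tangent to $u$ along which the left side of (2.2) is at most $o(t^2)$. Derivatives without an argument are taken at $z^*$.

From $H'u=0$ we get $\Phi'u=0$. Hence $u=N(z^*)\xi$ for some $\xi$, and $G'u=0$. Differentiating $G'(z)N(z)\xi$ in the direction $u$ gives

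$$G''[u,u]+G'(N'u)\xi=0 .$$

So $w=\frac12(N'u)\xi$ satisfies $G'w+\frac12G''[u,u]=0$.

If $G$ does not include $f$, we make two adjustments. We replace $u$ by $-u$, if necessary, so that $f'u\le0$. By (iv), we can also add to $w$ a vector of $\ker\Phi'$ so that $f'w+\frac12f''[u,u]\le0$. Neither change affects the equation for $w$. In both cases the curve $z(t)=z^*+tu+t^2w$ satisfies, as $t\downarrow0$,

$$f(x(t))\le f(x^*)+O(t^3),\qquad\Phi(z(t))=O(t^3),\qquad H(z(t))=O(t^2). \tag{3.2}$$

Consider a constraint with $\phi^j(x^*,\cdot)\equiv0$. Uniformly in $\omega$,

$$\phi^j(x(t),\omega)=tg_1(\omega)+t^2g_2(\omega)+O(t^3),\qquad g_1,g_2\in V^j.$$

By (3.2), $g_1$ and $g_2$ vanish at the nodes of this constraint. By (ii), they vanish identically.

Next consider any other constraint, and a zero $\omega_i^*$ of multiplicity $k$. Feasibility of $x^*$ gives $\partial^k\phi^j(x^*,\omega_i^*)s^k<0$ for all $s\ne0$ if the zero is interior, and for all $s\neq0$ pointing into $\Omega$ if it is an endpoint. In the second case the node does not move. Expand about the node position $\omega_i(t)$, with Lagrange remainder of order $k$, and use (3.2). For $\omega_i(t)+s$ in a fixed small neighborhood of $\omega_i^*$ in $\Omega$, we obtain

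$$\phi^j(x(t),\omega_i(t)+s)\le Ct^3+Ct^2|s|-c|s|^k .$$

If $|s|\le t^{1/k}$, the right side is at most $2Ct^{2+1/k}$. Otherwise it is at most $2Ct^2-ct$, which is negative for small $t$. Outside these finitely many neighborhoods, $\phi^j(x(t),\cdot)<0$ for small $t$.

We conclude that $\max\{f(x(t))-f(x^*),\psi(x(t))\}\le o(t^2)$. By (2.2), the $x$-part of $u$ is zero. For a free node, the row of $H'u=0$ with $r=k_i-1$ now reads $\partial^{k_i}\phi^{j_i}(x^*,\omega_i^*)u_i=0$, where $u_i$ is the corresponding component of $u$. Hence $u=0$. □

The next definition isolates the property needed for stabilization.

**Definition 3.2.** A system $E$ *attracts at* $z^*$ if there is a $C$ such that, for every $z_0$ near $z^*$, Algorithm 3.1 is well defined,

$$\|v_0\|\le C\|z_0-z^*\|,\qquad\|v_{\ell+1}\|\le C\|v_\ell\|^2\quad(\ell\ge0),$$

and $x_\ell$ converges to a point of $\Delta$. □

**Theorem 3.1.** Under the hypotheses of Lemma 3.1, Algorithm 3.1 converges Q-quadratically to $z^*$ from every sufficiently close $z_0$, and $E$ attracts at $z^*$.

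**Proof.** Near $z^*$, the matrix $E'(z)^\dagger$ is bounded and $E'(z)^\dagger E'(z)=I$. Therefore

$$z_{\ell+1}-z^*=E'(z_\ell)^\dagger\big[E(z^*)-E(z_\ell)-E'(z_\ell)(z^*-z_\ell)\big],$$

and $e_\ell=\|z_\ell-z^*\|$ satisfies $e_{\ell+1}\le Ce_\ell^2$. For small $e_0$ we get $e_\ell/2\le\|v_\ell\|\le3e_\ell/2$, and so $\|v_{\ell+1}\|\le6C\|v_\ell\|^2$. Finally, $x^*\in\Delta$ by Lemma 2.1. □

**Computational Considerations.** Each iteration solves one linear least squares problem of fixed size. No multipliers are carried, and nothing is differentiated more than twice with respect to $x$.

Treating the positions as variables also accounts for the motion of the maximizers. As printed, the Hessian (2.15) of the memorandum [1] omits the corresponding term $-\phi_{x\omega}\phi_{\omega\omega}^{-1}\phi_{\omega x}$ (compare [2]), and the term is needed. For $f=x_2$ and $\phi=\frac12x_1^2+x_1\omega-\frac12\omega^2-x_2$ on $[-1,1]$, the printed local iteration with multiplier one sends $x_1$ to $-x_1$. Our proofs use no result of [1].

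## 4. An Implementable Local Algorithm.

Algorithm 3.1 is conceptual because an exact pattern depends on $x^*$. The following procedure estimates a pattern from finitely many evaluations.

**Procedure 4.1.**

*Data.* $x\in\mathbb R^n$ and positive integers $m,q$. Put $\sigma=1/m$.

*Step 1.* For each $j$, split $\{\omega\in\Omega_q\mid\phi^j(x,\omega)\ge-\sigma\}$ into *clusters*, that is, maximal strings of adjacent mesh points. If a cluster is all of $\Omega_q$, give constraint $j$ fixed nodes of order one at the points of $\Omega_m$.

*Step 2.* Assign one node to each other cluster, as follows. At each point of the cluster find the least $r$ with $1\le r\le\min(\kappa,m)$ and $|\partial^r\phi^j(x,\omega)|>\sigma$; report failure if there is none. The order $k$ of the node is the largest of these numbers. If the cluster contains an endpoint of $\Omega$, fix the node there. Otherwise make the node free, and place it at a minimizer of $|\partial^{k-1}\phi^j(x,\cdot)|$ over the cluster. Together with $x$, the free positions define $z_0$.

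*Step 3.* Let $\rho$ be the number of singular values of $\Phi'(z_0)$ that exceed $\sigma$. Select $A$ by $\rho$ steps of Gaussian elimination with complete pivoting. Include $f$ in $G$ if and only if $\|f'(z_0)N(z_0)\|\le\sigma$. Return $E$ and $z_0$. □

**Lemma 4.1.** Let $x^*$ have finite contact, and fix any sufficiently large $m$. As $x\to x^*$ and $q\to\infty$, Procedure 4.1 eventually returns only exact patterns, drawn from a finite collection, and $z_0\to z^*$.

**Proof.** Suppose that $\phi^j(x^*,\cdot)\equiv0$. For $x$ near $x^*$ the whole mesh is a cluster. The subspaces $\{g\in V^j\mid g=0\text{ on }\Omega_m\}$ decrease with $m$ and have intersection $\{0\}$. They are therefore trivial for large $m$, which gives condition (ii).

Suppose that $\phi^j(x^*,\cdot)\not\equiv0$, and drop the index $j$. Choose disjoint closed intervals $U_i$, which are neighborhoods in $\Omega$ of the zeros $\omega_i^*$, and a constant $c>0$, such that:

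- the $U_i$ do not cover $\Omega$, and $U_i$ contains no endpoint of $\Omega$ except possibly $\omega_i^*$;
- on $U_i$ we have $|\partial^{k_i}\phi(x^*,\cdot)|\ge c$, and $\partial\phi(x^*,\cdot)$ vanishes at most at $\omega_i^*$;
- outside the $U_i$ we have $\phi(x^*,\cdot)\le-c$.

Take $m\ge\max k_i$ with $2\sigma<c$. Choose relatively open intervals $W_i$ with $\omega_i^*\in W_i\subset U_i$ on which $\phi(x^*,\cdot)>-\sigma/2$. For $x$ near $x^*$, the function $\phi(x,\cdot)$ exceeds $-\sigma$ on $W_i$, decreases strictly away from $\omega_i^*$ on $U_i\setminus W_i$, and is below $-\sigma$ outside the $U_i$. Thus $\{\omega\mid\phi(x,\omega)\ge-\sigma\}$ is a union of intervals $J_i$ with $W_i\subset J_i\subset U_i$. For large $q$, the clusters are exactly the sets $J_i\cap\Omega_q$.

Throughout $J_i$ we have $|\partial^{k_i}\phi(x,\cdot)|>\sigma$. At the mesh point nearest to $\omega_i^*$, all derivatives of lower order tend to zero. Step 2 therefore returns the order $k_i$, and the minimum of $|\partial^{k_i-1}\phi(x,\cdot)|$ over the cluster tends to zero. Since $|\partial^{k_i-1}\phi(x^*,\omega)|\ge c|\omega-\omega_i^*|$ on $U_i$, the selected position tends to $\omega_i^*$. This gives (i), and $z_0\to z^*$.

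With these nodes, increasing $m$ only adds rows to $\Phi'(z^*)$. Its kernel is eventually independent of $m$, and from then on its positive singular values do not decrease. For large $m$ they exceed $2\sigma$, so Step 3 eventually finds the correct rank $\rho$.

There are finitely many pivot sequences. Suppose that one of them is selected at points tending to $z^*$. By induction on the elimination steps, the remaining blocks converge to the corresponding blocks at $z^*$. Before each of the first $\rho$ steps the limiting block is nonzero, so the pivot, being its largest entry, has a nonzero limit. This gives (iii).

If $f'(z^*)$ vanishes on the kernel, then $f'(z_0)N(z_0)\to0$. Otherwise choose a unit vector $u$ in the kernel, independent of $m$, with $f'(z^*)u>0$. Because $N$ contains an identity block, $u=N(z^*)\xi$ with $\|\xi\|\le1$. Hence $\|f'(z^*)N(z^*)\|\ge f'(z^*)u>2\sigma$ for large $m$. This gives (iv). □

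## 5. An Implementable Stabilized Algorithm.

A suitable $m$ is not known in advance. We therefore try several values and discard the attempts that fail.

A *run* with data $(E,z_0,\nu)$ is an execution of Algorithm 3.1 that is abandoned as soon as a step is undefined or one of the following tests fails:

$$\|v_\ell\|\le2^{-\ell}\quad(\ell\ge0),\qquad\|v_\ell\|\le\nu\|v_{\ell-1}\|^2\quad(\ell\ge1), \tag{5.1}$$

$$\max\{\psi_q(x_\ell),-\theta_q(x_\ell)\}\le\nu\|v_\ell\|+q^{-1/2},\quad q=\nu\ell\qquad(\ell=1,2,4,8,\dots). \tag{5.2}$$

For the system (3.1), a step is undefined if a node has left $\Omega$ or $A$ is singular.

**Algorithm 5.1.**

*Data.* $y_1\in\mathbb R^n$.

*Step 0.* Set $\nu=1$.

*Step 1.* For $m=1,\dots,\nu$, apply Procedure 4.1 with $x=y_\nu$ and $q=\nu$. Whenever it returns $(E,z_0)$, execute the run $(E,z_0,\nu)$.

*Step 2.* If $\theta_\nu(y_\nu)>-1/\nu$, set $y_{\nu+1}=y_\nu$. Otherwise set $y_{\nu+1}=y_\nu+th_\nu(y_\nu)$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ that satisfies (2.4) with $x=y_\nu$ and $q=\nu$.

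*Step 3.* Increase $\nu$ by one and return to Step 1. □

The *constructed sequence* is $\{y_\nu\}$ if every run is abandoned. Otherwise it is $y_1,\dots,y_\nu$, followed by the points $x_\ell$ of the infinite run.

**Theorem 5.1.** Let Assumption 2.1 hold, and consider the sequence constructed by Algorithm 5.1 from any $y_1$.

(i) If the sequence is bounded, all its accumulation points are stationary.

(ii) Suppose that it has an accumulation point $x^*$ which is a second order solution with finite contact. Then some run is infinite, its iterates $z_\ell$ converge Q-quadratically, and $x_\ell\to x^*$. The total number of evaluations needed to reach $\|x_\ell-x^*\|\le\varepsilon$ is $O(\log\log(1/\varepsilon))$ as $\varepsilon\to0$, with a constant depending on the problem and on $y_1$. □

In particular, $x_\ell\to x^*$ R-quadratically in case (ii). The proof rests on two lemmas about runs.

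**Lemma 5.1.** An infinite run converges Q-quadratically to a point $\bar z$ whose $x$-part $\bar x$ lies in $\Delta$. It reaches accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ evaluations.

**Proof.** By (5.1), $z_\ell$ converges to some $\bar z$, and eventually $\|v_{\ell+1}\|\le\|v_\ell\|/3$. Summing the remaining steps gives

$$\tfrac12\|v_\ell\|\le\|z_\ell-\bar z\|\le\tfrac32\|v_\ell\|. \tag{5.3}$$

Hence $\|z_{\ell+1}-\bar z\|\le6\nu\|z_\ell-\bar z\|^2$ for large $\ell$. Passing to the limit in (5.2) by means of (2.3) gives $\psi(\bar x)\le0$ and $\theta(\bar x)=0$.

Each step uses a fixed number of evaluations. The test (5.2) uses $O(\ell)$ evaluations, but is made only when $\ell$ is a power of two. The first $\ell$ iterations thus use $O(\ell)$ evaluations in all, and $\ell=O(\log\log(1/\varepsilon))$ iterations suffice. □

**Lemma 5.2.** If $E$ attracts at $z^*$, there are a neighborhood of $z^*$ and a number $\nu_0$ such that the run $(E,z_0,\nu)$ is infinite for every $z_0$ in the neighborhood and every $\nu\ge\nu_0$.

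**Proof.** Let $C$ be as in Definition 3.2, and shrink the neighborhood so that $\|v_0\|\le\min\{1,1/(3C)\}$. Then $\|v_{\ell+1}\|\le\|v_\ell\|/3$ for all $\ell$. So (5.1) holds for $\nu\ge C$, the iterates stay in a fixed bounded set, and (5.3) holds for all $\ell$.

Since the limit of $x_\ell$ lies in $\Delta$, (2.3) and (5.3) bound the left side of (5.2) by $C_1(\|v_\ell\|+1/q)$, with $C_1$ independent of $z_0$, $\nu$ and $\ell$. As $q\ge\nu$, the test holds once $\nu\ge\max(C_1,C_1^2)$. □

**Proof of Theorem 5.1.** If some run is infinite, its limit is the only accumulation point, and only finitely many evaluations precede the run. Both assertions then follow from Lemma 5.1. Suppose, therefore, that every run is abandoned.

(i) Put $\beta_\nu=|\theta_\nu(y_\nu)|$. When Step 2 takes a step, $\beta_\nu\ge1/\nu$, and $t$ is bounded away from zero by Lemma 2.1. The mesh error in (2.3) is then at most $C\beta_\nu/\nu$. For all large $\nu$ at which a step is taken, it follows that

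$$\max\{f(y_{\nu+1})-f(y_\nu),\ \psi(y_{\nu+1})\}\le\psi(y_\nu)_+-c\beta_\nu .$$

If $y_\nu$ is feasible for some sufficiently large $\nu$, all later iterates are feasible, and each step lowers $f$ by at least $c\beta_\nu$. Otherwise each sufficiently late step lowers $\psi$ by at least $c\beta_\nu$. Both functions are bounded on the sequence, so the $\beta_\nu$ at which a step is taken are summable. The others are less than $1/\nu$. Hence $\beta_\nu\to0$, and (2.3) shows that $\theta$ vanishes at every accumulation point.

(ii) Let $y_\nu\to x^*$ along a subsequence, and fix $m$ as in Lemma 4.1. For large $\nu$ in the subsequence, the attempt with this $m$ returns one of finitely many exact patterns, and $z_0\to z^*$. By Theorem 3.1 and Lemma 5.2, one of these runs is infinite. This is a contradiction. □

**Computational Considerations.** No growth constant, rank or multiplicity has to be supplied. During the final run, the step is computed from a problem of fixed size, and a mesh is used only in the occasional test (5.2). The theorem gives no bound on the work done before that run begins.

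## 6. A Stabilized Algorithm for Analytic Problems.

In this section $\Omega=[0,1]^d$, with $d$ arbitrary.

**Assumption 6.1.** The function $f$ is real analytic on $\mathbb R^n$, and each $\phi^j$ is real analytic on $\mathbb R^n\times\Omega'$, where $\Omega'$ is a given open box containing $\Omega$. □

We use the product meshes $(\Omega_q)^d$, and take $q=\nu\lceil\ell^{1/d}\rceil$ in (5.2), so that this test still uses $O(\ell)$ evaluations. Lemmas 2.1, 5.1 and 5.2 and Theorem 5.1(i) keep their proofs. For the first estimate in (2.3), compare a maximizer with the nearest mesh point in the smallest face of $\Omega$ containing it.

Let $z=(x,w)$, where $w$ has any finite dimension. An *expression* is a polynomial with rational coefficients in the coordinates of $z$ and in finitely many partial derivatives of $f$ and the $\phi^j$, of any order $\ge0$, each evaluated at a rational affine function of $z$. Expressions are analytic on their open domains, and their partial derivatives are again expressions. Fix an enumeration $(E_m,w_m)$, $m=1,2,\dots$, of all pairs consisting of a finite system of expressions and a rational value of $w$.

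**Algorithm 6.1.** Proceed as in Algorithm 5.1, with Step 1 replaced by the following.

*Step 1′.* For $m=1,\dots,\nu$, execute the run $(E_m,(y_\nu,w_m),\nu)$. □

**Theorem 6.1.** Let Assumption 6.1 hold. If the sequence constructed by Algorithm 6.1 has an accumulation point $x^*\in\Delta$, then all the conclusions of Theorem 5.1(ii) hold. Such a point exists whenever the sequence is bounded and (2.1) has no infeasible stationary point. □

The main difficulty is that feasibility is a statement about all $\omega$, while the active set may be a singular analytic variety. We use the following result.

**Gabrielov's theorem [19].** Let $\mathcal F$ be a family of functions, each analytic near a closed unit cube. On each unit cube, consider the ring generated by $1$, the coordinates, and the members of $\mathcal F$ and their partial derivatives, with coordinates substituted for their arguments. Call a subset of a unit cube $\mathcal F$-*subanalytic* if it is a coordinate projection of a finite union of subsets of a unit cube, each defined by finitely many equations and strict inequalities from this ring. Then the complement in the cube of an $\mathcal F$-subanalytic set is $\mathcal F$-subanalytic. □

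The maximal rank argument in the next proof is that of Wilkie [20]; compare also [21].

**Lemma 6.1.** For every $x^*\in\Delta$, some system of expressions attracts at some point $z^*=(x^*,w^*)$.

**Proof.** Choose an integer $R>\|x^*\|_\infty$, and identify $[-R,R]^n$ with the unit cube by a rational affine map. The infeasible points of this cube form the projection of $\bigcup_j\{\phi^j>0\}$. By Gabrielov's theorem, $x^*$ lifts to a solution of finitely many equations and strict inequalities between expressions, with auxiliary variables in $[0,1]$, all of whose solutions in the cube have a feasible $x$-part.

Adjoin finitely many further variables $\mu_i\in[0,1]$ and $\omega_i\in\Omega$, and the Fritz John equations

$$\mu_0\nabla f(x)+\sum_{i\ge1}\mu_i\nabla_x\phi^{j_i}(x,\omega_i)=0,\qquad\sum_{i\ge0}\mu_i=1,\qquad\phi^{j_i}(x,\omega_i)=0 .$$

For suitable indices $j_i$, the combined system has a solution $z^*=(x^*,w^*)$. For each coordinate of $w^*$ that equals $0$ or $1$, add the equation fixing it. We now have finitely many equations $\mathcal E(z)=0$, satisfied by $z^*$, such that every solution near $z^*$ has its $x$-part in $\Delta$.

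Let $P$ be the set of expressions in $z$ that are defined and vanish at $z^*$. Choose $E=(e_1,\dots,e_r)$ in $P$ so that the gradients $\nabla e_i(z^*)$ form a basis of the span of $\{\nabla e(z^*)\mid e\in P\}$. Near $z^*$, the zeros of $E$ form an analytic manifold $Z$.

Apply Cramer's rule to an $r\times r$ minor of $E'$ that is nonzero at $z^*$. This gives vector fields $X_s$, with expressions as coefficients, that annihilate every $e_i$ and form a frame of $Z$ near $z^*$. For $e\in P$, the gradient $\nabla e(z^*)$ is a combination of the $\nabla e_i(z^*)$, so $X_se(z^*)=0$. Thus $X_sP\subset P$. By iteration, all derivatives of $e|_Z$ vanish at $z^*$, and analyticity gives $e=0$ on $Z$ near $z^*$. (This is trivial if $Z$ is a point.) Applying this to the components of $\mathcal E$, we find that every zero of $E$ near $z^*$ has its $x$-part in $\Delta$.

In a small ball about $z^*$, the matrix $E'$ has full row rank and a bounded pseudoinverse. Hence $\|v_0\|\le C\|z_0-z^*\|$ and, while the iterates stay in the ball, $E(z_\ell)+E'(z_\ell)v_\ell=0$. Taylor's formula gives $\|E(z_{\ell+1})\|\le C\|v_\ell\|^2$, and so $\|v_{\ell+1}\|\le C\|v_\ell\|^2$. For $z_0$ close to $z^*$, induction shows that the iterates stay in the ball and converge to a zero of $E$. □

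**Proof of Theorem 6.1.** By Lemma 5.1, it suffices to show that some run is infinite. Suppose not. Take $E$ and $z^*$ from Lemma 6.1, and the neighborhood from Lemma 5.2, which we may take to be open. There is an $m$ such that $E_m=E$ and $(x^*,w_m)$ lies in this neighborhood. Then $(y_\nu,w_m)$ lies in it for arbitrarily large $\nu$, and Lemma 5.2 gives a contradiction. The last assertion follows from Theorem 5.1(i). □

## 7. Limits on the Rate of Convergence.

We return to an interval $\Omega$, and consider problems in $x=(\xi,\tau)\in\mathbb R^2$ of the form

$$\min\{\tau\mid F(\xi,\omega)-\tau\le0\quad\forall\,\omega\in\Omega\}. \tag{7.1}$$

Call $F$ *admissible* if $1\le F_{\xi\xi}\le3$, the derivative $F_{\xi\xi\xi}$ is bounded, and $F(\xi,\cdot)$ has exactly one local maximizer for each $\xi$.

For admissible $F$, problem (7.1) is convex and has a unique stationary point $(\xi^*,\tau^*)$. There is one active index, its gradient is $(0,-1)$, its multiplier is $1$, and the second order sufficient condition holds. Thus (2.2) holds. If $F$ is $C^3$, so does every hypothesis of [1], except possibly the nondegeneracy of the maximizer.

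**Theorem 7.1.** There is an absolute constant $C$ with the following properties.

(i) Let a deterministic method choose $\xi_k$ from the derivatives of $F$ of orders $0$ to $3$ at the points $(\xi_i,\omega)$, for $i<k$ and *all* $\omega\in\Omega$. Then there is an admissible $F\in C^3$ such that

$$|\xi_k-\xi^*|\ge\exp(-C(3/2)^k)\quad\text{for all }k\ge0 .$$

(ii) Let a deterministic method choose $(\xi_k,\omega_k)$ from the derivatives of $F$ of all orders $\ge0$ at the points $(\xi_i,\omega_i)$, $i<k$. Then there is an admissible $F\in C^\infty$ such that

$$|\xi_k-\xi^*|\ge\exp(-C(k+1)^2)\quad\text{for all }k\ge0 .$$

**Proof.** We use a resisting oracle, as in [22], together with a smooth function whose critical values contain a thin Cantor set, as in [23]. The solution will be encoded in a sequence of signs that the method can learn only one or two at a time. After rescaling, we may take $\Omega=[-1,2]$.

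*(a) Scales.* Let $\gamma=3/2$ in case (i) and $\gamma=1$ in case (ii). For an absolute constant $\delta\in(0,\frac18]$, fixed below, put

$$r_0=\tfrac12,\qquad s_k=r_k^\gamma,\qquad t_k=\delta2^{-k}s_k,\qquad r_{k+1}=t_k/4 .$$

Then $8t_k\le s_k\le r_k$, $t_{k+1}\le t_k/32$ and $t_k\le2^{-k(k-1)/2}$. The recursion

$$\log(1/r_{k+1})=\gamma\log(1/r_k)+k\log2+\log(4/\delta)$$

gives

$$\log(2/t_k)\le C(3/2)^k\ \text{ in case (i)},\qquad\log(2/t_k)\le C(k+1)^2\ \text{ in case (ii)}. \tag{7.2}$$

For signs $\epsilon_k=\pm1$, write $c_k=\sum_{i<k}\epsilon_it_i$ and $c_\infty=\lim c_k$. Then $|c_i-c_k|\le2t_k$ for $k\le i\le\infty$. The possible values of $c_\infty$ form a Cantor set $K\subset(-1,1)$ of measure zero. Its complement in $(-1,1)$ consists of two outer gaps and, for each $k\geq0$, of $2^k$ gaps of length at most $2t_k$.

*(b) A flat parametrization.* Let $D\subset[0,1]$ be the middle thirds Cantor set. Match each gap $J$ of $D$ in $(-1,2)$ with the corresponding gap $J^*$ of $K$, preserving level and order. Let $\vartheta\in C^\infty(\mathbb R)$ equal $0$ on $(-\infty,0]$, equal $1$ on $[1,\infty)$, and increase strictly in between. Define

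$$a(\omega)=-1+\sum_J|J^*|\,\vartheta\Big(\frac{\omega-\inf J}{|J|}\Big).$$

Since $\sum_k2^kt_k3^{k\beta}<\infty$ for every $\beta$, this series converges uniformly with all its derivatives. So $a$ is $C^\infty$ and maps $\Omega$ strictly increasingly onto $[-1,1]$. It maps $D$ onto $K$, and all its derivatives vanish on $D$. It does not depend on the signs.

For $\beta\ge1$ and $0<\eta\le1$, we claim that

$$|a^{(\beta)}(\omega)|\le C_{\beta,\eta}\operatorname{dist}(a(\omega),K)^{1-\eta}. \tag{7.3}$$

To see this, choose $\omega'\in D$ with $a(\omega')$ nearest to $a(\omega)$. By symmetry, suppose that $\omega'\le\omega$. Let $g$ equal $0$ to the left of $\omega'$ and $a-a(\omega')$ to the right. Then $g$ is $C^\infty$, its derivatives are bounded by those of $a$, and $|g|\le\operatorname{dist}(a(\omega),K)$ on $(-\infty,\omega]$. The Landau-Kolmogorov inequality on this half line states that

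$$\|g^{(\beta)}\|_\infty\le C_{\beta,L}\|g\|_\infty^{1-\beta/L}\|g^{(L)}\|_\infty^{\beta/L}\qquad(L>\beta).$$

Taking $L>\beta/\eta$ gives (7.3).

*(c) The functions $F$.* Let $\chi\in C^\infty(\mathbb R)$ equal $1$ on $[-\frac12,\frac12]$ and vanish outside $[-1,1]$. Put $\chi_k(\xi)=\chi((\xi-c_k)/r_k)$ in case (i), and $\chi_k\equiv1$ in case (ii). Define

$$p_k(\xi,\alpha)=4\epsilon_kt_k(\alpha-c_k)\,\chi\Big(\frac{\alpha-c_k}{s_k}\Big)\chi_k(\xi),$$

$$S(\xi,\alpha)=\xi^2-2\xi\alpha-\alpha^2+\sum_{k\ge0}p_k(\xi,\alpha),\qquad F(\xi,\omega)=S(\xi,a(\omega)).$$

The derivatives of $p_k$ of order at most two are bounded by $Ct_k/s_k=C\delta2^{-k}$, where $C$ depends only on $\chi$. Fix $\delta$ so small that $1\le S_{\xi\xi}\le3$ and $S_{\alpha\alpha}\le-1$. Since $S(\xi,\cdot)$ is strictly concave and $a$ is a homeomorphism, $F(\xi,\cdot)$ has exactly one local maximizer.

We have $|c_\infty-c_k|\le s_k/4$, so the cutoffs in each $p_k$ equal one near $(c_\infty,c_\infty)$. At that point $S_\xi=0$ and $S_\alpha=-4c_\infty+4\sum_k\epsilon_kt_k=0$. It is therefore a saddle point of $S$, and $\xi^*=c_\infty$.

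To check smoothness, put $u_k=(a(\omega)-c_k)/s_k$, so that

$$p_k(\xi,a(\omega))=4\epsilon_kt_ks_k\,u_k\chi(u_k)\,\chi_k(\xi). \tag{7.4}$$

Where $|u_k|\le1$, we have $\operatorname{dist}(a(\omega),K)\le2s_k$. By (7.3), each derivative of $u_k$ is $O(s_k^{-\eta})$ there. By the chain rule, the derivative of $u_k\chi(u_k)$ of order $\beta$ is $O(s_k^{-\beta\eta})$.

In case (i) take $\eta=2/3$, so that $s_k^{-\eta}=1/r_k$. Every derivative of (7.4) of total order at most three is then $O(t_ks_kr_k^{-3})=O(2^{-k})$. Hence $F\in C^3$, with $F_{\xi\xi\xi}$ bounded. In case (ii), (7.4) does not depend on $\xi$, and the choice $\eta=1/\beta$ bounds its derivative of order $\beta\ge1$ by $C_\beta t_k$. Hence $F\in C^\infty$. In both cases $F$ is admissible for every choice of signs.

*(d) The choice of signs.* Say that $\epsilon_k$ *evades* a number $b$ if $\epsilon_k(b-c_k)\le0$. Then $|b-c_{k+1}|\ge t_k$. For $i>k$, the nonconstant cutoffs in $p_i$ are supported within distance $2t_{k+1}+r_{k+1}<t_k/2$ of $c_{k+1}$. They all vanish, therefore, on one neighborhood of $b$. Moreover $|b-c_\infty|\ge t_k/2$.

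In case (i), choose $\epsilon_k$ to evade $\xi_k$. Near $\{\xi_k\}\times\Omega$, the function $F$ then depends only on $\epsilon_0,\dots,\epsilon_k$. These signs determine $\xi_{k+1}$, so the recursive choice is consistent. For the resulting $F$, we have $|\xi_k-\xi^*|\ge t_k/2$ for all $k$.

In case (ii), choose $\epsilon_{2k}$ to evade $a(\omega_k)$, and $\epsilon_{2k+1}$ to evade $\xi_k$. Near $(\xi_k,\omega_k)$, the function $F$ depends only on $\epsilon_0,\dots,\epsilon_{2k}$, so the choice is again consistent. Now $|\xi_k-\xi^*|\ge t_{2k+1}/2$ for all $k$.

Both assertions follow from (7.2). □

The method of [8] applies to $\min_\xi\max_\omega F(\xi,\omega)$ for admissible $F\in C^3$. It uses only the information allowed in (i) and has order $3/2$, so the bound in (i) is sharp. Part (ii) shows that, without finite contact, the evaluation count in Theorem 5.1 is unattainable even for $C^\infty$ data: a number of order at least $\sqrt{\log(1/\varepsilon)}$ may be needed.

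## 8. Conclusion.

On an interval, the regularity hypotheses of the reduction approach can be replaced by quadratic growth and finite contact, provided the data are smooth enough for the multiplicities involved. The rate remains quadratic, and the average number of evaluations per iteration in the final run is bounded. Without finite contact, the best order for deterministic methods that examine one $x$ per iteration falls to $3/2$, already on the convex $C^3$ problems of Section 7. For analytic data on a box, the quadratic rate is attainable at every feasible Fritz John accumulation point.

These results are asymptotic and assume exact arithmetic, and we have not tested the algorithms numerically. It remains open how to treat constraints that vanish on an unknown proper subinterval, and how to replace the enumeration in Algorithm 6.1 by a practical identification procedure.
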